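# On the Phases of Regret in Memoryless Quadratic Control: The Nonparametric Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study adaptive tracking with quadratic cost for a plant without state whose input-output map is an unknown smooth function. The noise is Gaussian, the references are i.i.d. with a known compactly supported law, and the optimal input is unique, interior and nondegenerate. We relate regret to one quantity $\Gamma_T$, which balances a Bayesian Cramér-Rao bound against the Wasserstein cost of moving the inputs away from the optimal ones. On any bounded, $C^2$-compact model class, one policy that knows the horizon has regret $O((1+\Gamma_T)\log T)$ at every plant, and $O(\Gamma_T)$ when $\Gamma_T$ grows like a power of $T$. Conversely, if $\Gamma_T\ge1$, every policy incurs regret of order at least $\Gamma_T$ somewhere near the given plant, provided the model space has type 2 (as every Hilbert space does) and the plant Jacobian has rank at least two. The model space may be infinite dimensional. For $\beta$-Hölder plants, $\beta>2$, with $m$ inputs, Jacobian of full row rank and $d$-regular references, we find exact minimax orders. When the optimal input is nonzero and penalized, the regret exponent is $\frac{d+2\beta-2}{d+4\beta-4}$ for references on a smooth manifold of dimension less than $m$. It drops to $\frac{d+2}{d+2\beta}$ for uniformly non-flat references in $\mathbb R^m$, in particular whenever $d>m-1$. Without an input penalty it is $\frac{d}{d+2\beta}$ for $d>0$.**

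## I. Introduction

Ziemann and Sandberg [1] used the memoryless plant $y_t=Bu_t+w_t$ to explain why the regret of adaptive control is sometimes of order $\log T$ and sometimes of order $\sqrt T$. The optimal controller performs an experiment on the plant. If the Fisher information of that experiment is singular in a direction that matters for control, the missing information has to be bought with suboptimal inputs.

Static plants are the usual model in real-time process optimization, but there they are rarely linear and often have no trusted parametrization [9]. We therefore consider $y_t=f(u_t)+w_t$ with $f$ in a function space. The information operator then typically has arbitrarily small eigenvalues, and a rank condition cannot determine the regret. One needs to know how much information the optimal inputs supply, and what the rest costs.

*a) Contribution:* We assume Gaussian noise, i.i.d. references of known compactly supported law, and a unique, interior, nondegenerate optimum. Let $\rho_f$ be the law of the optimal input, and let $\mathcal E_T(f,\mu)$ be the worst-case Bayesian Cramér-Rao bound after $T$ inputs of law $\mu$ (Definition 4.1). With $\mathcal W$ the quadratic Wasserstein distance, set

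$$\Gamma_T(f)=T\min_\mu\big\{\mathcal W^2(\mu,\rho_f)+\mathcal E_T(f,\mu)\big\}.\tag{1}$$

Theorem 6.1 gives one policy, depending on $T$, whose regret is $O(\log T+\sum_{2^j\le T}\Gamma_{2^j}(f))$ at every plant of a bounded, $C^2$-compact class. Theorem 5.2 shows that, once $\Gamma_T(f)\ge1$, every policy has regret $\Omega(\Gamma_T(f))$ at a nearby plant with comparable $\Gamma_T$. This lower bound assumes a model space of type 2 and a Jacobian of rank at least two. It needs no unbiasedness or regularity of the policy.

Theorem 7.3 determines the minimax order, without logarithmic gaps, for $\beta$-Hölder plants with $\beta>2$. It assumes $m$ inputs, a Jacobian of full row rank at the optimal inputs, and an Ahlfors $d$-regular reference law. The regret is of order $T^\alpha$ as follows.

| Input penalty | References | $\alpha$ |
|---|---|---|
| zero | any, with $d>0$ | $\frac{d}{d+2\beta}$ |
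| positive, optimal input nonzero | uniformly non-flat in $\mathbb R^m$ (automatic if $d>m-1$) | $\frac{d+2}{d+2\beta}$ |
| positive, optimal input nonzero | on a smooth manifold of dimension less than $m$ | $\frac{d+2\beta-2}{d+4\beta-4}$ |

In the first phase only the values of $f$ matter. In the second its gradient matters too, but the optimal inputs reveal it. In the third, part of the gradient must be found by probing. As $\beta\to\infty$ the exponents tend to $0$, $0$ and $1/2$, the two regimes of [1].

*b) Related Work:* For linear plants, logarithmic regret goes back to Lai [2], and square-root lower bounds appear in [1], [3]–[5]. Liu [6] identified the condition separating these rates locally for affinely parametrized regulators, and classified minimax rates on fixed parameter sets in [7]. Singular input penalties are treated in [8]. These results concern finitely many parameters. So do [10]–[12], which develop the idea of weighing the cost of an experiment against a control-weighted inverse information matrix. Our use of van Trees' inequality follows [5].

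For a constant reference, our problem contains analogues of root finding, where regret is logarithmic [13], and of derivative-free optimization, where it is of order $\sqrt T$ [14]. The first two exponents above correspond to Stone's rates for a regression function and its gradient [16]. The third, evaluated at $\beta=2$, is the contextual pricing exponent of Chen and Gallego [15]. The general theory of interactive decision making [17], [18] covers nonparametric models, but its upper and lower bounds differ by a covering-number factor that can be a power of $T$. We know of no earlier counterpart of (1) with matching bounds in infinite dimension, or of the transition between the last two rows.

The duality between linear estimators and priors is taken from [19], [20]; see [21] for type 2 in a Gaussian estimation problem. Lemma 7.5 is a form of the Markov inequality on non-flat sets of Jonsson and Wallin [22]. The term *diffuse* comes from [23].

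*c) Notation:* We write $|\cdot|$ for Euclidean and Frobenius norms, $\mathsf B(a,h)$ for a closed ball, and $\mathrm{Id}$ for the identity. The $X$-norm or $C^2$-norm of a vector-valued function is the largest norm of a coordinate. Positive constants $c,C$ may change between lines and never depend on $T$. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Problem Formulation

Let $\mathcal U\subset\mathbb R^m$ be a closed ball and let $\nu$ be a probability law with compact support $\mathcal R\subset\mathbb R^n$. At time $t$ the controller sees a reference $r_t\sim\nu$, chooses $u_t\in\mathcal U$, and observes

$$y_t=f(u_t)+w_t,\qquad w_t\sim N(0,\mathrm{Id}).$$

All references and noises are independent. A policy $\pi$ chooses $u_t$ as a measurable function of $r_t$, past data and independent randomization. For a known $\lambda\ge0$, the expected stage cost is, up to the constant $n$,

$$c_f(u,r)=|r-f(u)|^2+\lambda|u|^2 .$$

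The *model space* $X$ is a Banach space of real functions, continuously embedded in $C^2(\mathcal U)$.

**Definition 2.1:** A plant $f\in C^2(\mathcal U;\mathbb R^n)$ is *regular* if, for every $r\in\mathcal R$, the function $c_f(\cdot,r)$ has a unique minimizer $u_f(r)$, which is interior to $\mathcal U$ and at which the Hessian is positive definite. A class $\mathcal F\subset X^n$ of regular plants is *admissible* if it is bounded in $X^n$ and compact in $C^2$.

We fix an admissible class $\mathcal F$ throughout. Policies may know $\mathcal F$, $\nu$ and the horizon $T$. Constants may depend on $\mathcal F,X,\lambda,\mathcal U,\mathcal R$. The cost need not be convex in $u$.

**Definition 2.2:** The regret of $\pi$ at a regular plant $f$ is

$$R_T(\pi,f)=\sum_{t=1}^T\mathbf E\big[c_f(u_t,r_t)-c_f(u_f(r_t),r_t)\big].$$

We write $\rho_f$ for the law of $u_f(r)$ when $r\sim\nu$, and $e_f(r)=r-f(u_f(r))$ for the optimal tracking error.

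**Example 2.3:** Let $f(u)=Bu$ with $B^\top B+\lambda\mathrm{Id}\succ0$, and put $K=(B^\top B+\lambda \mathrm{Id})^{-1}B^\top$. If $K\mathcal R$ is interior to $\mathcal U$, then $f$ is regular and $u_f(r)=Kr$. Taking $X$ to be the linear functions gives the model of [1], with random references in place of a sequence known in advance. If instead $X=C^\beta(\mathcal U)$ with $\beta>2$, every sufficiently small closed ball around $f$ is admissible, by Lemma 3.1 and the Arzelà-Ascoli theorem.

## III. Regret Decomposition

Half the gradient of the cost is

$$G_f(u,r)=\lambda u-Df(u)^\top(r-f(u)).$$

It vanishes at $u_f(r)$, where its Jacobian in $u$ is a matrix $H_f(r)\succ0$. With $u=u_f(r)$ and $e=e_f(r)$, define for scalar $\phi$ and $\mathbb R^n$-valued $g$

$$J_{f,r}\phi=\big(\phi(u),\,|e|\,\nabla\phi(u)\big),\qquad L_{f,r}g=Dg(u)^\top e-Df(u)^\top g(u).$$

The map $J_{f,r}$ acts on vector-valued functions coordinatewise, so that $|L_{f,r}g|\le C|J_{f,r}g|$. Model errors are measured in the Hilbert seminorm

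$$\|g\|_f^2=\int|J_{f,r}g|^2\,d\nu(r).\tag{2}$$

**Lemma 3.1:** There is a constant $C$ such that, for every $\eta\in(0,1)$, the following holds for all sufficiently small $\varepsilon$. If $f$ and $f'=f+g$ lie within $C^2$-distance $\varepsilon$ of the same member of $\mathcal F$, then both are regular, and for all $r\in\mathcal R$, $u\in\mathcal U$ and $\phi\in C^2(\mathcal U)$,

$$C^{-1}|u-u_f(r)|^2\le c_f(u,r)-c_f(u_f(r),r)\le C|u-u_f(r)|^2,\tag{3}$$

$$|u_{f'}(r)-u_f(r)|\le C|J_{f,r}g|,\tag{4}$$

$$\big|H_f(r)\big(u_{f'}(r)-u_f(r)\big)-L_{f,r}g\big|\le\eta|J_{f,r}g|,\tag{5}$$

$$|J_{f',r}\phi-J_{f,r}\phi|\le C\|\phi\|_{C^2}|J_{f,r}g|.\tag{6}$$

*Proof:* Uniqueness of the minimizer makes $(f_0,r)\mapsto u_{f_0}(r)$ continuous on the compact set $\mathcal F\times\mathcal R$. Hence there is $b>0$ such that the balls $\mathsf B(u_{f_0}(r),b)$ are interior to $\mathcal U$ and the cost is uniformly strongly convex on them. For each $b'\in(0,b]$, the excess cost at distance at least $b'$ from $u_{f_0}(r)$ has a uniform positive lower bound. Both properties survive small $C^2$ perturbations of $f_0$. This proves regularity and (3), and shows that $\Delta=u_{f'}(r)-u_f(r)$ tends to zero uniformly as $\varepsilon\to0$.

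At $u=u_f(r)$, direct expansion gives

$$G_{f'}(u,r)=-L_{f,r}g+Dg(u)^\top g(u),$$

and the last term is at most $C\varepsilon|J_{f,r}g|$. Also

$$0=G_{f'}(u+\Delta,r)=G_{f'}(u,r)+(H_f(r)+o(1))\Delta,$$

uniformly as $\varepsilon\to0$, because the second derivatives of members of $\mathcal F$ are equicontinuous. This gives (4) and (5). Finally, $|e_{f'}(r)-e_f(r)|\le C|\Delta|+|g(u)|\le C|J_{f,r}g|$, which together with (4) gives (6). ∎

By (3), regret is comparable to the squared displacement of the inputs. This is the source of the transport cost in (1).

## IV. Information

Let $\Phi=(\phi_1,\dots,\phi_N)^\top$ be a finite family in $X$, and let $\mu$ be a probability law on $\mathcal U$. The Fisher information about the coefficients of $\Phi$, per input and per output coordinate, is

$$I_\mu(\Phi)=\int\Phi\Phi^\top d\mu .$$

Let $M_f(\Phi)$ be the Gram matrix of $\Phi$ in the seminorm (2). We call $\Phi$ a *test family* if $\sum_j\|\phi_j\|_X^2\le1$. Its length $N$ is unrestricted.

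**Definition 4.1:** For regular $f$ and real $T>0$, let

$$\mathcal E_T(f,\mu,\Phi)=\operatorname{tr}\big[M_f(\Phi)\,(\mathrm{Id}+TI_\mu(\Phi))^{-1}\big].$$

Let $\mathcal E_T(f,\mu)$ be its supremum over test families, and define $\Gamma_T(f)$ by (1).

Both $\mathcal W^2(\mu,\rho_f)$ and $\mathcal E_T(f,\mu,\Phi)$ are convex and weakly continuous in $\mu$. The objective in (1) is therefore lower semicontinuous on a compact set, and its minimum is attained. Since $T(\mathrm{Id}+TI_\mu)^{-1}$ is nondecreasing in $T$, so is $\Gamma_T(f)$.

*a) Duality:* The next lemma yields both an estimator and a least favorable family.

**Lemma 4.2:** With $k$ ranging over $L^2(\nu\otimes\mu;\mathbb R^{1+m})$,

$$\mathcal E_T(f,\mu)=\min_k\Big\{\sup_{\|\phi\|_X\le1}\int\Big|J_{f,r}\phi-\int k(r,u)\phi(u)\,d\mu(u)\Big|^2d\nu(r)+\frac{\|k\|^2}{T}\Big\}.\tag{7}$$

With $\Phi$ ranging over test families,

$$\Gamma_T(f)/T=\sup_\Phi\min_\mu\big\{\mathcal W^2(\mu,\rho_f)+\mathcal E_T(f,\mu,\Phi)\big\}.\tag{8}$$

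*Proof:* For $\ell\in\mathbb R^N$, ridge regression gives

$$\ell^\top(\mathrm{Id}+TI_\mu(\Phi))^{-1}\ell=\min_{z\in L^2(\mu)}\Big\{\Big|\ell-\int z\Phi\,d\mu\Big|^2+\frac{\|z\|^2}{T}\Big\},$$

with a minimizer linear in $\ell$. Apply this to each of the $1+m$ components of $J_{f,r}\Phi$ and integrate over $r$. We obtain $\mathcal E_T(f,\mu,\Phi)=\min_k\mathcal L(k,\Phi)$, where

$$\mathcal L(k,\Phi)=\sum_j\int\Big|J_{f,r}\phi_j-\int k(r,u)\phi_j(u)\,d\mu(u)\Big|^2d\nu(r)+\frac{\|k\|^2}{T}.$$

For test families $\mathcal L(0,\Phi)\le C$, so $k$ may be restricted to a fixed weakly compact ball. The function $\mathcal L$ is convex and weakly lower semicontinuous in $k$.

For $p\in[0,1]$, the concatenation $(\sqrt p\,\Phi,\sqrt{1-p}\,\Phi')$ of two test families is a test family. On it, $\mathcal L$ equals $p\mathcal L(k,\Phi)+(1-p)\mathcal L(k,\Phi')$. Fan's theorem (see the Appendix) therefore allows us to exchange $\sup_\Phi$ and $\min_k$. By homogeneity, the supremum for fixed $k$ can be taken over one-element families. This proves (7).

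As a minimum of such functions, $\mathcal E_T(f,\mu,\Phi)$ is concave under concatenation. A second application of Fan's theorem, now in $(\mu,\Phi)$, proves (8). ∎

*b) Information Comparison:* We also need to compare neighboring plants.

**Lemma 4.3:** For $f,f'$ as in Lemma 3.1, we have $\mathcal W(\rho_f,\rho_{f'})\le C\|f'-f\|_f$ and

$$\big|\mathcal E_T(f',\mu,\Phi)^{1/2}-\mathcal E_T(f,\mu,\Phi)^{1/2}\big|\le C\|f'-f\|_f\Big(\sum_j\|\phi_j\|_{C^2}^2\Big)^{1/2}.\tag{9}$$

Consequently,

$$\big|\Gamma_T(f')^{1/2}-\Gamma_T(f)^{1/2}\big|\le C\sqrt T\,\|f'-f\|_f.\tag{10}$$

*Proof:* For the first claim, couple $u_f(r)$ with $u_{f'}(r)$ and use (4). Next, $\mathcal E_T(f,\mu,\Phi)^{1/2}$ is the $L^2(\nu)$ norm of $(\mathrm{Id}+TI_\mu(\Phi))^{-1/2}J_{f,r}\Phi$. The matrix factor is a contraction that does not depend on $f$, so (6) gives (9). Finally, $(\Gamma_T(f)/T)^{1/2}$ is the minimum over $\mu$ of the Euclidean norm of $(\mathcal W(\mu,\rho_f),\mathcal E_T(f,\mu)^{1/2})$. Thus (10) follows from the first two claims. ∎

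## V. Fundamental Limitations

The following lemma turns a family that cannot be learned cheaply into a regret bound. Below, $\sigma_j$ denotes independent uniform signs.

**Lemma 5.1:** For all $A\ge1$ and $\delta>0$ there is $c>0$ with the following property. Let $f\in\mathcal F$ and $\gamma\ge1/T$, and let $\Phi$ be a finite family in $X$ such that

1. $\operatorname{tr}M_f(\Phi)\le\gamma$;
2. $\mathcal E_T(f,\mu,\Phi)\ge\gamma/A$ whenever $\mathcal W^2(\mu,\rho_f)\le\gamma/2$;
3. $\mathbf E\|\sum_j\sigma_j\phi_j\|_X^4\le A$;
4. every $\phi$ in the span of $\Phi$ satisfies $\int|e_f\nabla\phi^\top-\phi\,Df|^2d\nu\ge\|\phi\|_f^2/A$, where $\phi$, $\nabla\phi$ and $Df$ are evaluated at $u_f(r)$.

Then for every policy $\pi$ there is a regular plant $f'$ with

$$\|f'-f\|_X\le\delta,\qquad\|f'-f\|_f^2\le\delta^2\gamma,\qquad R_T(\pi,f')\ge cT\gamma .$$

*Proof:* We will choose $\eta$ small, then decrease $\delta\le1$ so that Lemma 3.1 applies with this $\eta$, and finally choose $\kappa\in(0,1]$. The constants $C$ below do not depend on these three choices. Let $\bar R$ be the supremum of $R_T(\pi,f')$ over plants satisfying the two norm constraints.

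*Step 1: the prior.* Let $\xi$ be an $n\times N$ matrix with independent entries of density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. This density has Fisher information $10$. The plant is $f+g$, where $g=\sqrt\kappa\,\xi\Phi$. Put

$$S=\sum_{t=1}^T|J_{f,r_t}g|^2,\qquad q(r)=\sum_j|J_{f,r}\phi_j|^2 .$$

Condition 1 gives $\int q\,d\nu\le\gamma$. Since $q(r)=\mathbf E|J_{f,r}\sum_j\sigma_j\phi_j|^2$, condition 3 gives $q\le C$.

For vectors $x_j$ in a Hilbert space and independent symmetric $\xi_j\in[-1,1]$, expansion gives $\mathbf E\|\sum\xi_jx_j\|^4\le3(\sum\|x_j\|^2)^2$. Conditioning on the references and using $T\gamma\ge1$, we get

$$\mathbf ES^2\le C\kappa^2\,\mathbf E\Big(\sum_tq(r_t)\Big)^2\le C(\kappa T\gamma)^2.$$

In the same way $\mathbf E\|g\|_f^4\le C(\kappa\gamma)^2$. The contraction principle and condition 3 give $\mathbf E\|g\|_X^4\le C\kappa^2$. By Markov's inequality, the event

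$$\mathcal A=\{\|g\|_X\le\delta,\ \ \|g\|_f^2\le\delta^2\gamma,\ \ S\le\delta^2T\gamma\}$$

satisfies $\mathbf P(\mathcal A^c)\le C\kappa^2/\delta^4$.

*Step 2: a policy with limited probing.* Let $v_t=u_t-u_f(r_t)$ under $\pi$. Define $\pi'$ to follow $\pi$ until the next input would make $\sum_s|v_s|^2$ exceed $T\gamma/2$, and to apply $u_f(r_t)$ from then on. Denote its deviations by $v_t'$. We run both policies with the same plant, references, noise and randomization.

Let $\mu$ be the law of the inputs of $\pi'$, averaged over $t\le T$ and over the prior. Pairing each input with $u_f(r_t)$ shows that $\mathcal W^2(\mu,\rho_f)\le\gamma/2$. The averaged Fisher information about $\xi$ in the data before any time $t\le T$ is block diagonal, with one block per row of $\xi$. Each block is at most $\kappa TI_\mu(\Phi)$.

The reference $r_t$ is independent of $\xi$, the earlier data and the randomization. For each fixed value of $r_t$, we may therefore regard $H_f(r_t)v_t'$ as an estimator of $L_{f,r_t}g$, which is linear in $\xi$. The coefficient of $\xi_{ij}$ in this function is $\sqrt\kappa$ times the $i$th row of $e_f\nabla\phi_j^\top-\phi_jDf$.

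Apply van Trees' inequality to each coordinate and integrate over $r_t$. Since $10\,\mathrm{Id}+\kappa TI_\mu\preceq10(\mathrm{Id}+TI_\mu)$, conditions 4 and 2 show that the loss

$$\Lambda=\sum_{t=1}^T|H_f(r_t)v_t'-L_{f,r_t}g|^2$$

satisfies

$$\mathbf E\Lambda\ge\frac{\kappa T}{10A}\,\mathcal E_T(f,\mu,\Phi)\ge\frac{\kappa T\gamma}{10A^2}.\tag{11}$$

*Step 3: comparison with regret.* On $\mathcal A$, put $\Delta_t=u_{f+g}(r_t)-u_f(r_t)$. Regard $v,v',\Delta$ as vectors in $\mathbb R^{mT}$, and write $b=(T\gamma/2)^{1/2}$. By (4), $|\Delta|\le b/2$ if $\delta$ is small.

If $v'\ne v$, then $|v|>b\ge|v'|$, so $|v-\Delta|\ge b/2$ and $|v'-\Delta|\le3b/2$. Thus $|v'-\Delta|\le3|v-\Delta|$ everywhere on $\mathcal A$. By (3) and (5),

$$\mathbf E[\Lambda;\mathcal A]\le C\bar R+2\eta^2\,\mathbf ES\le C\bar R+C\eta^2\kappa T\gamma .$$

We always have $\Lambda\le C(T\gamma+S)$, so the Cauchy-Schwarz inequality gives $\mathbf E[\Lambda;\mathcal A^c]\le C\kappa^2T\gamma/\delta^4$. Combining these bounds with (11),

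$$C\bar R\ge\kappa T\gamma\Big(\frac1{10A^2}-C\eta^2-\frac{C\kappa}{\delta^4}\Big).$$

The bracket is positive when $\eta$, $\delta$ and $\kappa$ are chosen in the stated order. ∎

The space $X$ has *type 2* if there is a constant $\tau$ such that, for independent standard normal $\zeta_j$ and all finite families,

$$\mathbf E\Big\|\sum_j\zeta_j\phi_j\Big\|_X^4\le\tau^4\Big(\sum_j\|\phi_j\|_X^2\Big)^2 .$$

This is equivalent to the usual definition [26]. Examples include all finite dimensional spaces, all Hilbert spaces, and the Sobolev spaces $W^{k,p}$ with $2\le p<\infty$.

**Theorem 5.2:** Suppose that $X$ has type 2 and that $\operatorname{rank}Df(u_f(r))\ge2$ on $\mathcal F\times\mathcal R$. For every $\delta>0$ there is $c>0$ such that the following holds. If $f\in\mathcal F$ and $\Gamma_T(f)\ge1$, then for every policy $\pi$ there is a regular plant $f'$ with $\|f'-f\|_X\le\delta$ and

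$$\tfrac12\Gamma_T(f)\le\Gamma_T(f')\le2\Gamma_T(f),\qquad R_T(\pi,f')\ge c\,\Gamma_T(f).$$

If $f$ is interior to $\mathcal F$ in $X^n$ and $\delta$ is small, then $f'\in\mathcal F$.

*Proof:* Put $\gamma=\Gamma_T(f)/T$ and let $\mu_*$ attain (1). By (8), there is a test family $\Phi_0$ with

$$\mathcal W^2(\mu,\rho_f)+\mathcal E_T(f,\mu,\Phi_0)\ge7\gamma/8\quad\text{for all }\mu.$$

This family may move the optimal input too far to satisfy condition 1. We shrink it to the uncertainty that remains after the experiment $\mu_*$:

$$\Phi=Q\Phi_0,\qquad Q=(\mathrm{Id}+TI_{\mu_*}(\Phi_0))^{-1/2}.$$

We check the four conditions of Lemma 5.1. First, $\operatorname{tr}M_f(\Phi)=\mathcal E_T(f,\mu_*,\Phi_0)\le\gamma$.

Second, let $\mathcal W^2(\mu,\rho_f)\le\gamma/2$ and $\bar\mu=(\mu+\mu_*)/2$. Convexity gives $\mathcal W^2(\bar\mu,\rho_f)\le3\gamma/4$. Hence

$$\mathcal E_T(f,\mu,\Phi)=\operatorname{tr}\big[M_f(\Phi_0)(\mathrm{Id}+2TI_{\bar\mu}(\Phi_0))^{-1}\big]\ge\tfrac12\mathcal E_T(f,\bar\mu,\Phi_0)\ge\gamma/16 .$$

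Third, since $Q^2\preceq\mathrm{Id}$, the comparison inequalities in the Appendix give

$$\mathbf E\|\sigma^\top\Phi\|_X^4\le3\,\mathbf E\|(Q\zeta)^\top\Phi_0\|_X^4\le3\,\mathbf E\|\zeta^\top\Phi_0\|_X^4\le3\tau^4 .$$

Fourth, put $Z=e_f\nabla\phi^\top-\phi\,Df$. Its first term has rank at most one, so $|Z|$ is at least $|\phi|$ times the second singular value of $Df$. By compactness, $|Z|\ge c|\phi|$. It follows that $|e_f||\nabla\phi|\le|Z|+C|\phi|\le C|Z|$, which proves condition 4.

Lemma 5.1 now gives the regret bound. After decreasing $\delta$, inequality (10) gives the comparison of $\Gamma_T(f')$ with $\Gamma_T(f)$. ∎

## VI. A Matching Policy

The upper bound needs neither type 2 nor a rank condition.

**Theorem 6.1:** For every $T\ge2$ there is a policy $\pi$ such that, for all $f\in\mathcal F$,

$$R_T(\pi,f)\le C\Big(\log T+\sum_{j\ge0:\,2^j\le T}\Gamma_{2^j}(f)\Big).\tag{12}$$

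By monotonicity, the right side is $O((1+\Gamma_T(f))\log T)$. It is $O(\Gamma_T(f))$ if $\Gamma_T(f)\asymp T^\alpha$ for some $\alpha>0$.

*Proof:* Let $b\ge1$ bound the $X$-norms of the plants in $\mathcal F$. We will fix a small $\varepsilon\le1$ for which Lemma 3.1 applies.

*Localization.* Since $\mathcal F$ is compact in $C^2$, there is $b_1>0$ such that members at $L^2(\mathcal U)$-distance at most $b_1$ are at $C^2$-distance at most $\varepsilon$. Here $L^2$ refers to the uniform law. Fix a finite $(b_1/2)$-net of $\mathcal F$ in $L^2$. Apply $N_0$ independent uniform inputs, and let $\bar f$ be the least squares fit in the net.

Compare a net point farther than $b_1$ from $f$ with one within $b_1/2$. The differences of their squared residuals are i.i.d. and uniformly sub-Gaussian, with mean at least $3b_1^2/4$. So some $N_0=O(\log T)$ ensures, with probability at least $1-1/T$, that $f$ belongs to

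$$\bar{\mathcal F}=\{f'\in\mathcal F:\|f'-\bar f\|_{C^2}\le\varepsilon\}.$$

Costs are bounded, so this stage and its failure event contribute $O(\log T)$ regret. From now on we condition on success.

Let $\mathcal E^\varepsilon$ be the quantity of Definition 4.1 for the norm $\max\{\|\phi\|_X/(2b),\|\phi\|_{C^2}/\varepsilon\}$. Every coordinate of $f-\bar f$ lies in the unit ball of this norm, and scaling gives $\mathcal E^\varepsilon\le4b^2\mathcal E$. By (9), for $f'\in\bar{\mathcal F}$,

$$\big|\mathcal E_N^\varepsilon(f',\mu)^{1/2}-\mathcal E_N^\varepsilon(f,\mu)^{1/2}\big|\le C\varepsilon\|f'-f\|_f.\tag{13}$$

The constants $C$ in (13)–(15) do not depend on $\varepsilon$.

*Epochs.* Set $f_0=\bar f$. Epoch $j=0,1,\dots$ has length $N=2^j$ and proceeds as follows.

1. Choose $\mu_j$ minimizing $\varepsilon^2\mathcal W^2(\mu,\rho_{f_j})+\mathcal E_N^\varepsilon(f_j,\mu)$. Let $k_j$ attain (7) for $\mathcal E_N^\varepsilon(f_j,\mu_j)$.
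2. Fix an optimal coupling of $\rho_{f_j}$ and $\mu_j$. On seeing $r_t$, draw $u_t$ from its conditional law given that the first coordinate is $u_{f_j}(r_t)$.
3. At the end of the epoch, form
$$\hat h(r)=\frac1N\sum_tk_j(r,u_t)\,(y_t-\bar f(u_t))^\top .$$
Let $f_{j+1}$ minimize $\|\hat h-J_{f_j,\cdot}(f'-\bar f)\|_{L^2(\nu)}$ over $f'$ in a fixed finite $(1/N)$-net of $\bar{\mathcal F}$ in $C^2$.

Each $f_j$ takes finitely many values, so these choices define a measurable policy.

*Analysis.* Put $a_j=\|f_j-f\|_f$. Compare $\mu_j$ with the law attaining $\Gamma_N(f)$. Lemma 4.3 and (13) give

$$\varepsilon^2\mathcal W^2(\mu_j,\rho_{f_j})+\mathcal E_N^\varepsilon(f_j,\mu_j)\le C\Gamma_N(f)/N+C\varepsilon^2a_j^2.\tag{14}$$

Given the earlier epochs, the inputs in epoch $j$ are i.i.d. with law $\mu_j$. Given $u_t$, each coordinate of $y_t-\bar f(u_t)$ has second moment at most $2$. The integrated variance of each column of $\hat h$ is therefore at most $2\|k_j\|^2/N$, and its squared bias is bounded by the supremum in (7). Conditionally on the earlier epochs,

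$$\mathbf E\|\hat h-J_{f_j,\cdot}(f-\bar f)\|_{L^2(\nu)}^2\le2n\,\mathcal E_N^\varepsilon(f_j,\mu_j).$$

By the choice of $f_{j+1}$,

$$\|f_{j+1}-f\|_{f_j}\le2\|\hat h-J_{f_j,\cdot}(f-\bar f)\|_{L^2(\nu)}+C/N .$$

Since $\|f_{j+1}-f\|_{C^2}\le2\varepsilon$, inequality (6) gives $a_{j+1}\le\|f_{j+1}-f\|_{f_j}+C\varepsilon a_j$. Together with (14), these bounds imply

$$\mathbf Ea_{j+1}^2\le C\Gamma_N(f)/N+C\varepsilon^2\,\mathbf Ea_j^2+C/N^2.\tag{15}$$

Now fix $\varepsilon$ so that $C\varepsilon^2\le1/4$, and allow constants to depend on it. Then $z_j=2^j\mathbf Ea_j^2$ satisfies $z_0\le C$ and

$$z_{j+1}\le z_j/2+C\Gamma_{2^j}(f)+C2^{-j}.$$

By (3), (4) and (14), the regret in epoch $j$ is at most

$$CN\,\mathbf E\big[\mathcal W^2(\mu_j,\rho_{f_j})+a_j^2\big]\le C\big(\Gamma_{2^j}(f)+z_j\big).$$

Only epochs with $2^j\le T$ begin by time $T$. Summing over them proves (12). ∎

## VII. Phase Transitions

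*a) Finitely Many Parameters:* Adapting the terminology of [1], call $f$ *uninformative* if some $\phi\in X$ vanishes $\rho_f$-almost everywhere and has $\|\phi\|_f>0$.

**Corollary 7.1:** Let $X$ be finite dimensional and $f\in\mathcal F$. If $f$ is uninformative, then $\Gamma_T(f)\asymp\sqrt T$. Otherwise $\Gamma_T(f)=O(1)$, and the policy of Theorem 6.1 has regret $O(\log T)$ at $f$. The constants may depend on $f$.

*Proof:* If $\|\phi\|_f^2\le C\int\phi^2d\mu$ on $X$, then $M_f(\Phi)\preceq CI_\mu(\Phi)$, and hence $\mathcal E_T(f,\mu)\le C\dim X/T$. When $f$ is not uninformative, this applies to $\mu=\rho_f$. It always applies to the uniform law. Mixing that law into $\rho_f$ with weight $T^{-1/2}$ gives $\Gamma_T(f)\le C\sqrt T$.

If $\phi$ witnesses uninformativeness, it is Lipschitz and vanishes on the support of $\rho_f$. So $\int\phi^2d\mu\le C\mathcal W^2(\mu,\rho_f)$, and

$$\Gamma_T(f)\ge T\inf_{w\ge0}\Big\{w+\frac{c}{1+CTw}\Big\}\ge c'\sqrt T.\qquad∎$$

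In the linear model of Example 2.3, with $\lambda>0$ and $\int rr^\top d\nu\succ0$, the function $v^\top u$ vanishes $\rho_f$-almost everywhere exactly when $Bv=0$. Uninformativeness is then the condition $\operatorname{rank}B<m$ discussed in [1].

*b) Hölder Plants:* From now on $X=C^\beta(\mathcal U)$ with $\beta>2$. This means that derivatives up to order $\lceil\beta\rceil-1$ are bounded, and those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$. We write $s=\beta-1$.

**Definition 7.2:** A law $\nu$ is *$d$-regular* if $\nu(\mathsf B(r,h))\asymp h^d$ uniformly over $r$ in its support and $0<h\le1$.

The support $\mathcal R$ is *flat* if, near at least one of its points, it is contained in a $C^s$ submanifold of $\mathbb R^n$ of dimension less than $m$.

It is *diffuse* if $n=m$ and there is $\theta>0$ with the following property. For all $r\in\mathcal R$, $0<h\le1$ and unit vectors $v$, some $r'\in\mathcal R\cap\mathsf B(r,h)$ has $|v^\top(r'-r)|\ge\theta h$.

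Finite sets are flat, and so is every reference set when $n<m$. Constants below may depend on $\nu$.

**Theorem 7.3:** Let $X=C^\beta(\mathcal U)$ with $\beta>2$, and let $\nu$ be $d$-regular. Let $\mathcal F$ be admissible with nonempty interior in $X^n$, and suppose that $\operatorname{rank}Df(u_f(r))=n$ on $\mathcal F\times\mathcal R$. Put $R_T^*=\inf_\pi\sup_{f\in\mathcal F}R_T(\pi,f)$. For all large $T$:

(i) If $\lambda=0$ and $d>0$, then $R_T^*\asymp T^{d/(d+2\beta)}$.

(ii) If $\lambda>0$ and $u_f(r)\ne0$ on $\mathcal F\times\mathcal R$, then

$$c\,T^{\frac{d+2}{d+2\beta}}\le R_T^*\le C\,T^{\frac{d+2\beta-2}{d+4\beta-4}}.\tag{16}$$

The left side of (16) is the exact order if $\mathcal R$ is diffuse, and in particular if $d>m-1$. The right side is the exact order if $\mathcal R$ is flat.

The proof uses two geometric lemmas. Let $\mathcal S_f$ be the support of $\rho_f$.

**Lemma 7.4:** Under the hypotheses of Theorem 7.3:

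(a) The laws $\rho_f$ are $d$-regular, uniformly over $\mathcal F$.

(b) If $\mathcal R$ is diffuse, so are the sets $\mathcal S_f$, uniformly over $\mathcal F$.

(c) If $\mathcal R$ is flat, then near one of its points $\mathcal S_f$ lies in the zero set of a $C^s$ function $F$ with nonvanishing gradient.

(d) If $d>m-1$, then $\mathcal R$ is diffuse.

*Proof:* Let $u=u_f(r)$ and $u'=u_f(r')$. Adding the lower bounds (3) at $r$ and $r'$ gives

$$c|u'-u|^2\le2(r'-r)^\top(f(u')-f(u)),$$

so $|u'-u|\le C|r'-r|$. The first-order conditions give

$$Df(u)^\top(r'-r)=G_f(u',r')-G_f(u,r').\tag{17}$$

The matrices $Df(u)^\top$ are uniformly injective by compactness, so $|r'-r|\le C|u'-u|$. Thus $u_f$ is uniformly bi-Lipschitz, which proves (a).

Equation (17) also gives

$$u'-u=H_f(r)^{-1}Df(u)^\top(r'-r)+o(|r'-r|),$$

uniformly over $\mathcal F\times\mathcal R$. If $n=m$, the matrix here is uniformly invertible, so diffuseness transfers to $\mathcal S_f$ at all small scales. Decreasing $\theta$ covers the remaining scales. This proves (b).

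By the implicit function theorem for $G_f=0$, the map $u_f$ extends locally to a $C^s$ immersion of an open subset of $\mathbb R^n$. The image of a small piece of a submanifold of dimension less than $m$ lies in a $C^s$ hypersurface. Since $u_f:\mathcal R\to\mathcal S_f$ is a homeomorphism, (c) follows.

For (d), note that $d\le n\le m$, so $n=m$. The part of $\mathsf B(r,h)$ within distance $\theta h$ of a hyperplane is covered by $C\theta^{1-m}$ balls of radius $\theta h$. Its measure is at most $C\theta^{d-m+1}h^d$. For small $\theta$, this is less than $\nu(\mathsf B(r,h))$. ∎

**Lemma 7.5:** Let $\mu$ be a $d$-regular law on $\mathbb R^m$ with diffuse support $\mathcal S$. For all $a\in\mathcal S$, $0<h\le1$ and polynomials $P$ of degree less than $\beta$,

$$\sup_{\mathsf B(a,h)}P^2\le Ch^{-d}\int_{\mathsf B(a,h)}P^2\,d\mu.\tag{18}$$

The constant depends only on $m,d,\beta$ and the regularity and diffuseness constants.

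*Proof:* Suppose not, and rescale so that $a=0$ and $h=1$. We obtain uniformly $d$-regular measures $\mu_i$ with uniformly diffuse supports $\mathcal S_i\ni0$, and polynomials $P_i$ with

$$\sup_{\mathsf B(0,1)}|P_i|=1,\qquad\int_{\mathsf B(0,1)}P_i^2\,d\mu_i\to0.$$

Along a subsequence, $P_i\to P\ne0$ and $\mathcal S_i$ converges in the Kuratowski sense to a closed set $\mathcal S_\infty\ni0$. Diffuseness passes to this limit. The lower bound on the mass of balls forces $P$ to vanish on the part of $\mathcal S_\infty$ in the open unit ball.

Any polynomial vanishing on that set also has zero gradient there. Otherwise, near a point of nonzero gradient, the set would lie within $O(h^2)$ of a hyperplane at scale $h$, contradicting diffuseness. By induction, all derivatives of $P$ vanish at $0$. Hence $P=0$, a contradiction. ∎

*Proof of Theorem 7.3:* At the optimum, $Df^\top e_f=\lambda u_f$. Thus $e_f=0$ in case (i). In case (ii), $|e_f|\ge c$ by compactness. Throughout, $h$ is small enough that the $h$-neighborhood of every $\mathcal S_f$ lies in $\mathcal U$.

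*Upper bounds.* By Theorem 6.1, it suffices to bound $\Gamma_T(f)$ by the stated power of $T$, uniformly over $\mathcal F$.

In case (i), only values of $\phi$ enter $J_{f,r}\phi$. Take $\mu=\rho_f$ and partition $\mathbb R^m$ into cubes of side $h$. At most $Ch^{-d}$ of them meet $\mathcal S_f$. In (7), use the kernel of the orthogonal projection in $L^2(\rho_f)$ onto piecewise polynomials of degree less than $\beta$. Its squared norm is the rank of the projection, which is at most $Ch^{-d}$. Taylor's theorem bounds its squared bias by $Ch^{2\beta}$. Hence $\Gamma_T(f)\le C(Th^{2\beta}+h^{-d})$, and we take $h=T^{-1/(d+2\beta)}$.

In case (ii), suppose that a law $\mu$ satisfies (18) and $\mu(\mathsf B(a,h))\le Ch^d$ at one scale $h$, for all $a\in\mathcal S_f$. Consider the functionals $P\mapsto P(a)$ and $P\mapsto\partial_iP(a)$ on polynomials of degree less than $\beta$. By (18), they have representers in $L^2(\mu|_{\mathsf B(a,h)})$ of norm at most $Ch^{-1-d/2}$.

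Use these representers at $a=u_f(r)$ as the kernel in (7), multiplying the derivative components by $|e_f(r)|$. They reproduce the Taylor polynomial of $\phi$ at $a$. By the Cauchy-Schwarz inequality, the bias is at most $Ch^{-1-d/2}h^\beta h^{d/2}=Ch^s$. Thus for every $N>0$,

$$\mathcal E_N(f,\mu)\le C\big(h^{2s}+h^{-d-2}/N\big).\tag{19}$$

If $\mathcal R$ is diffuse, Lemmas 7.4 and 7.5 allow $\mu=\rho_f$, which has no transport cost. Taking $h=T^{-1/(d+2\beta)}$ gives $\Gamma_T(f)\le CT^{(d+2)/(d+2\beta)}$.

For general $\mathcal R$, let $\mu_h$ be the convolution of $\rho_f$ with the uniform law on $\mathsf B(0,h)$. For $a\in\mathcal S_f$, its density on $\mathsf B(a,h/2)$ is at least $ch^{d-m}$, and $\mu_h(\mathsf B(a,h))\le Ch^d$. So $\mu_h$ satisfies (18) at scale $h$, and hence (19). Put $p=h^{2s-2}\le1$ and $\mu=(1-p)\rho_f+p\mu_h$. Then

$$\mathcal W^2(\mu,\rho_f)\le h^{2s},\qquad\mathcal E_T(f,\mu)\le\mathcal E_{pT}(f,\mu_h)\le C\big(h^{2s}+h^{-d-2s}/T\big).$$

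The choice $h=T^{-1/(d+4s)}$ gives the upper bound in (16).

*Lower bounds.* Hölder spaces do not have type 2, so we apply Lemma 5.1 directly. Fix an interior plant $f$, and $\delta$ such that the closed $\delta$-ball around $f$ lies in $\mathcal F$.

Choose $N\asymp h^{-d}$ points $a_j\in\mathcal S_f$ at mutual distances greater than $2h$. In the flat case, choose them in a fixed smaller neighborhood inside the one given by Lemma 7.4(c). Let $\chi$ be a smooth function supported in $\mathsf B(0,1)$ and equal to one on $\mathsf B(0,1/2)$. Set $\phi_j(u)=q_j(u)\chi((u-a_j)/h)$, where

$$q_j(u)=\begin{cases}h^\beta&\text{in case (i)},\\ h^s(u-a_j)_1&\text{for the left side of (16)},\\ h^sF_j(u)&\text{in the flat case of (ii)}.\end{cases}$$

Here $F_j$ is the Taylor polynomial of $F$ at $a_j$ of degree $\lceil s\rceil-1$. Note that $F_j(a_j)=0$.

In each case, $h^{-\beta}q_j(a_j+h\,\cdot)$ is a polynomial with bounded coefficients, and the supports of the $\phi_j$ are disjoint. Hence $\|\sum_j\sigma_j\phi_j\|_X\le C$ for all signs, which is condition 3.

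The matrices $M_f(\Phi)$ and $I_\mu(\Phi)$ are diagonal. Put $\gamma=\operatorname{tr}M_f(\Phi)$, so that condition 1 holds. By $d$-regularity, every diagonal entry of $M_f(\Phi)$ is of order $\gamma h^d$, where $\gamma\asymp h^{2\beta}$ in case (i) and $\gamma\asymp h^{2s}$ in case (ii).

Condition 4 holds in case (i) because $e_f=0$ and $|Df|\ge c$. In case (ii), $\|\phi\|_{L^2(\rho_f)}\le Ch\|\phi\|_f$ on the span of $\Phi$. The triangle inequality then gives condition 4 for small $h$.

For condition 2, the inequality $(1+x)^{-1}\ge1-x$ gives

$$\mathcal E_T(f,\mu,\Phi)\ge\gamma\big(1-CTh^d\operatorname{tr}I_\mu(\Phi)\big).\tag{20}$$

For every $\mu$ we have $\operatorname{tr}I_\mu(\Phi)\le Ch^{2\beta}$. Taking $h=c_1T^{-1/(d+2\beta)}$, with $c_1$ small, makes (20) at least $\gamma/2$. Since $T\gamma\to\infty$, Lemma 5.1 proves the lower bound in (i) and the left side of (16).

In the flat case, $|F_j(u)|\le C(\operatorname{dist}(u,\mathcal S_f)+h^s)$ on $\mathsf B(a_j,h)$. Also $\int\operatorname{dist}(u,\mathcal S_f)^2d\mu\le\mathcal W^2(\mu,\rho_f)$. If the latter is at most $\gamma/2$, then

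$$\operatorname{tr}I_\mu(\Phi)\le Ch^{2s}\big(\mathcal W^2(\mu,\rho_f)+h^{2s}\big)\le Ch^{4s}.$$

We may therefore take $h=c_1T^{-1/(d+4s)}$ in (20). Lemma 5.1 gives

$$R_T^*\ge cTh^{2s}\ge cT^{(d+2s)/(d+4s)},$$

which matches the right side of (16). ∎

**Example 7.6:** Take $m=n=2$ and $\beta=4$, under the hypotheses of Theorem 7.3(ii). A constant reference gives regret of order $T^{1/2}$. References uniform on a circle give $T^{7/13}$, and references uniform on a solid square give $T^{2/5}$. The product of two middle-half Cantor sets, with its natural measure, has the same dimension as the circle but is diffuse. It gives $T^{1/3}$. Thus the dimension of the references does not determine the regret, and a richer reference can make the problem either harder or easier.

## VIII. Discussion

The method of [1] compares the information collected by an adaptive policy with that collected by the optimal one. Formula (1) makes this comparison quantitative. Regret pays for moving the input distribution, and the Cramér-Rao term measures what the move achieves. In finite dimension the balance reduces to a rank condition. For Hölder plants it depends on the fine geometry of the references. With $n=m$, under the hypotheses of Theorem 7.3(ii), the worst exponent among $d$-regular references increases with $d$ up to $m-1$, jumps down there, and then increases again.

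*Directions for Future Work:* The general bounds can differ by a factor $\log T$ when $\Gamma_T$ grows slowly. Our policy knows the model class, the horizon and the reference law, and we make no claim about its computational cost. It would be useful to know the price of adapting to unknown smoothness, and to treat arbitrary reference sequences known in advance. For nonlinear plants with state, the optimal state-input pairs lie on the graph of a feedback law. This suggests that the flat phase is the typical one for such plants, but we have not proved this.

## Appendix

We use three standard results.

*Fan's minimax theorem* [24]. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a set. Let $\mathcal L(x,y)$ be real valued, and convex and lower semicontinuous in $x$. Suppose that for all $y,y'\in\mathcal Y$ and $p\in[0,1]$, some $y''\in\mathcal Y$ satisfies

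$$\mathcal L(\cdot,y'')\ge p\mathcal L(\cdot,y)+(1-p)\mathcal L(\cdot,y').$$

Then $\min_x\sup_y\mathcal L=\sup_y\min_x\mathcal L$.

*Van Trees' inequality* [25]. Let the vector $\xi$ have a compactly supported $C^1$ density with finite Fisher information $I_0$. Suppose that the data have a smooth positive likelihood whose score has mean zero, with integrable Fisher information $I(\xi)$. Then every estimator $\hat h$ and every vector $\ell$ satisfy

$$\mathbf E(\hat h-\ell^\top\xi)^2\ge\ell^\top\big(I_0+\mathbf EI(\xi)\big)^{-1}\ell .$$

In Lemma 5.1, we include the references and the randomization in the data. The likelihood is then a product of Gaussian densities whose means are affine in $\xi$ with bounded coefficients, so these conditions hold.

*Comparison inequalities* [26]. Let $x_j$ be vectors in a Banach space. Let $\xi_j$ be independent and symmetric with $|\xi_j|\le1$, let $\sigma_j$ be independent uniform signs, and let $\zeta$ be a standard normal vector. Then

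$$\mathbf E\Big\|\sum_j\xi_jx_j\Big\|^4\le\mathbf E\Big\|\sum_j\sigma_jx_j\Big\|^4\le3\,\mathbf E\Big\|\sum_j\zeta_jx_j\Big\|^4 .$$

The first inequality is the contraction principle. The last expectation does not increase if $\zeta$ is replaced by a centered Gaussian vector with covariance at most $\mathrm{Id}$.
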